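\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathit{At}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Prof}{\mathit{Pr}}
\newcommand{\Pin}{\mathit{Pin}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\WS}{\mathsf{WS}}
\newcommand{\PM}{\mathsf{PM}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\Rat}{\mathsf{Rat}}
\newcommand{\SK}{\mathsf{SK}}
\newcommand{\lead}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\proofof}[1]{\bigskip\noindent$\hookrightarrow$\ Proof of #1}

\begin{document}

\title{Axiomatizing Gelfond's Rationality Principle:\\
Five Postulates Admit Exactly Two Well-Supported\\
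Semantics for Finite Simple Disjunctive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Answer set programming has an agreed semantics for normal programs, but the meaning of disjunction is disputed. Shen and Eiter recently refined Gelfond's rationality principle and arrived at the \emph{rational answer set semantics}. Unlike the Gelfond--Lifschitz (GL) semantics, it violates the minimal model property, constraint monotonicity and foundedness. We consider two questions: (1) Which semantics do general principles of this kind admit? (2) What does it cost to require the three disputed properties? We answer them relative to five postulates, which mention neither reducts nor level mappings. Three express the rationality principle, and two express invariance under rewriting.

First, on finite simple disjunctive programs, exactly two well-supported semantics satisfy the postulates: the GL-semantics and the rational semantics. Second, under these assumptions each disputed property singles out the GL-semantics, and one program with three rules decides between the two. Third, no assumption is redundant. In particular, without well-supportedness there are continuum many semantics. Fourth, the dichotomy extends to finite programs with arbitrary propositional formulas when the two invariance postulates are strengthened. There, neither semantics has the minimal model property or constraint monotonicity. Finally, on countable simple disjunctive programs the five postulates alone admit only the GL-semantics and the classical minimal model semantics, of which only the former is well-supported.
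\end{abstract}

\section{Introduction}

In answer set programming (ASP), a problem is described by rules, and its solutions are read off from the answer sets of those rules. For simple normal programs, answer sets are the stable models of Gelfond and Lifschitz \cite{GL88}. \emph{Simple disjunctive programs} allow rules of the form
\begin{equation}\label{rule}
a_1\mid\cdots\mid a_m\leftarrow b_1\wedge\cdots\wedge b_n\wedge\neg c_1\wedge\cdots\wedge\neg c_k .
\end{equation}
The \emph{GL-semantics} \cite{GL91} accepts an interpretation $I$ if $I$ is a minimal model of the reduct $\Pi^I$. It has three familiar properties.
\begin{enumerate}
\item \textbf{Minimal model property (MM):} answer sets are minimal models of the program.
\item \textbf{Constraint monotonicity (CM):} adding a constraint creates no new answer set.
\item \textbf{Foundedness (FN):} no answer set has a nonempty unfounded subset \cite{LRS97}.
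\end{enumerate}

Shen and Eiter \cite{SE19,SE22,SE25} have argued that these properties can exclude intended solutions. A small instance of the disagreement, going back to \cite{SE19} (see also \cite[Example~2]{Ag25}), is
\begin{equation}\label{test}
t,\qquad t\mid z,\qquad \bot\leftarrow\neg z .
\end{equation}
Under the GL-semantics the fact $t$ makes the disjunction redundant, and there is no answer set. If the disjunction offers a choice, then one may choose $z$ and obtain $\{t,z\}$.

Looking for a better baseline, Shen and Eiter \cite{SE25} turn to Gelfond's \emph{rationality principle} \cite{Gel08}, by which a reasoner holds only those beliefs that are forced on it. At the level of answer sets, they refine it into minimality and \emph{well-supportedness}, the absence of circular justification. This leads them to the \emph{rational answer set semantics}, which selects the minimal well-supported models.

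In that work, a semantics embodies the principles precisely when it selects these models. Uniqueness is thus part of the definition, and a defender of the GL-semantics can reply with another reading of the same informal principle. The same objection applies to arguments that start from CM or FN, because they assume what is disputed. We therefore look for postulates that both semantics satisfy, and ask:
\begin{quote}
\textbf{Q1:} Among all assignments of answer sets to programs, which satisfy these postulates?

\textbf{Q2:} Which of them remain if MM, CM or FN is made mandatory?
\end{quote}

One might expect many compromises between the two semantics. A model is a GL answer set if \emph{every} selection of true head atoms derives it, and it is well-supported if \emph{some} selection does. One could instead ask for a majority of selections, or for two independent reasons for each atom, or treat cyclic and acyclic dependencies differently. Our main result is that no compromise satisfies the postulates.

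\lead{Goal and main contributions}
We propose five postulates and call a semantics \emph{principled} if it satisfies them. They are our formalization of the rationality principle and of disjunction as choice, and all results are relative to them.
\begin{enumerate}
\item[(1)] On finite simple disjunctive programs, the GL-semantics and the rational semantics are the only well-supported principled semantics (Theorem~\ref{th:two}). This follows from a gap theorem that does not assume well-supportedness. A principled semantics that departs from the GL-semantics on even one program must treat every well-supported model of every program as a candidate answer set (Theorem~\ref{th:gaps}).

\item[(2)] For a well-supported principled semantics on these programs, MM, CM and FN are equivalent to each other, to the rejection of program (\ref{test}), and to being the GL-semantics (Theorem~\ref{th:props}).

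\item[(3)] The five postulates and well-supportedness are independent. Without well-supportedness there are continuum many principled semantics on these programs (Theorem~\ref{th:indep}).

\item[(4)] For finite programs with arbitrary propositional formulas, and with stronger forms of the two invariance postulates, there are again exactly two well-supported semantics. Both violate MM and CM (Theorem~\ref{th:formulas}).

\item[(5)] For countable simple disjunctive programs we classify all principled semantics, well-supported or not. They are the GL-semantics and the classical minimal model semantics (Theorem~\ref{th:countable}).
\end{enumerate}

\lead{Organisation}
Section~\ref{sec:prelim} gives the preliminaries and Section~\ref{sec:post} the postulates. Section~\ref{sec:finite} treats finite simple programs, Section~\ref{sec:formulas} programs with formulas, and Section~\ref{sec:countable} countable programs. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

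\section{Preliminaries}\label{sec:prelim}

Fix an infinite set of atoms. A \emph{simple rule} has the form (\ref{rule}) with $m\geq1$, where the head consists of atoms or is just $\bot$. In the latter case the rule is a \emph{constraint}. It is \emph{normal} if $m=1$. A \emph{simple program} is a multiset of simple rules; multisets correspond to the rule identifiers of \cite{SE25}. We write $\Pi+\Pi'$ for multiset union and $\At(\Pi)$ for the set of atoms in $\Pi$. An interpretation is a set $I$ of atoms, $I\models\Pi$ denotes classical satisfaction, and $F_I$ is the program whose facts are the atoms of $I$.

Programs and interpretations are finite unless we speak of \emph{countable programs}. In that case both may be countably infinite, while each rule remains finite. We then take the set of atoms to be uncountable, only to ensure that fresh atoms exist.

A \emph{projection} of $\Pi$ is a normal program obtained by keeping one alternative in the head of each rule, independently for different rules. An \emph{$I$-projection} is a projection satisfied by $I$. Thus $I\models\Pi$ iff $\Pi$ has an $I$-projection.

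\begin{definition}[Closed sets and profiles]
Let $I$ be a model of a simple normal program $N$. Let $N_I$ consist of the rules of $N$ whose bodies are true in $I$, with their negative literals deleted. The \emph{closed sets} of $N$ at $I$ are the members of
\[\Cl(N,I)=\{J\subseteq I : J\models N_I\}.\]
The \emph{profile} of a simple program $\Pi$ at a model $I$ is
\[\Prof(\Pi,I)=\{\Cl(N,I) : N\text{ is an $I$-projection of }\Pi\}.\]
\end{definition}

The set $I$ is always closed, and it is a stable model of $N$ iff it is the only closed set. For a common model $I$ of $\Pi$ and $R$ we have
\begin{equation}\label{sum}
\Prof(\Pi+R,I)=\{\mathcal C\cap\mathcal D : \mathcal C\in\Prof(\Pi,I),\ \mathcal D\in\Prof(R,I)\}.
\end{equation}
In particular, constraints satisfied by $I$ do not affect the profile at $I$.

We use four classes of models of a program $\Pi$.
\begin{itemize}
\item $\GL(\Pi)$ contains the answer sets under the GL-semantics.
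\item $\WS(\Pi)$ contains the well-supported models. By \cite{Fages94,SE25}, these are the stable models of the projections of $\Pi$.
\item $\PM(\Pi)$ contains the possible models \cite{SI94}. These are the stable models of the \emph{split programs}, in which each rule is replaced by a nonempty set of its normal instances.
\item $\Mod(\Pi)$ contains all classical models.
\end{itemize}

\begin{lemma}\label{lem:profile}
Let $I$ be a model of a finite or countable simple program $\Pi$. Then $I\in\GL(\Pi)$ iff every member of $\Prof(\Pi,I)$ is $\{I\}$; $I\in\WS(\Pi)$ iff some member is $\{I\}$; and $I\in\PM(\Pi)$ iff the intersection of all members is $\{I\}$.
\end{lemma}

Inclusions and equalities between such maps are meant to hold for every program. Thus $\GL\subseteq\WS\subseteq\PM\subseteq\Mod$. For a map $K$, we let $\min K$ select the subset-minimal members of $K(\Pi)$. We have $\min\GL=\GL$. The rational answer set semantics is $\Rat=\min\WS$, and $\min\Mod$ is the minimal model semantics \cite{Minker82}.

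Finally, $X\subseteq I$ is \emph{unfounded} if every rule with a head atom in $X$ has a body false in $I$, a positive body atom in $X$, or a head atom in $I\setminus X$.

\section{Five Postulates for Answer Set Semantics}\label{sec:post}

\begin{definition}[Semantics]
A \emph{semantics} $S$ for a class of programs assigns to every program $\Pi$ in the class a set $S(\Pi)$ of models $I\subseteq\At(\Pi)$, called its answer sets. A program is \emph{coherent} if it has an answer set, and we require that some program be coherent. $S$ is \emph{well-supported} if $S\subseteq\WS$.
\end{definition}

We do not assume that $S$ is computable, invariant under renaming atoms, or equal to the stable model semantics on normal programs.

\subsection{Postulates of rationality}

In the following, all programs range over the class under consideration.
\begin{description}
\item[(L1) Minimality.] No answer set of $\Pi$ is a proper subset of another.
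\item[(L2) Relaxation.] If $C$ consists of constraints and $I\in S(\Pi+C)$, then $\Pi$ has an answer set $J\subseteq I$.
\item[(L3) Tolerance.] If $I\in S(\Pi)$ and $I\models R$, then $\Pi+R$ is coherent.
\end{description}

Postulate (L1) is the consequence that Shen and Eiter draw from minimality w.r.t.\ negation by default. Postulate (L2) says that lifting a prohibition cannot force a new belief. A reasoner who could settle on $I$ under more restrictions can still settle on $I$ or on less. It weakens CM, which demands $J=I$. Postulate (L3) says that rules which the reasoner already obeys cannot leave it with no acceptable set of beliefs.

\subsection{Postulates of invariance}

If disjunction presents alternatives, then a program presents a choice among its projections. We say that $\Pi$ and $\Pi'$ \emph{offer the same choices} if every satisfiable projection of either is equivalent to a projection of the other. Here two simple normal programs are \emph{equivalent} if their rules, read as implications, are interderivable in intuitionistic logic. Such rewriting of normal programs is known to preserve stable models in every context \cite{Pearce97,LPV01}.

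The last postulate concerns names for conjunctions. A \emph{set of abbreviations} for a set $P$ of atoms is a program $\Delta$ consisting, for each $p\in P$, of the rules
\[p\leftarrow\textstyle\bigwedge B_p\qquad\text{and}\qquad a\leftarrow p\quad(a\in A_p),\]
where $A_p\subseteq B_p$ are finite, possibly empty, sets of atoms disjoint from $P$. Thus $p$ records that $B_p$ has been derived, and it gives back only what it presupposes.

\begin{description}
\item[(L4) Choice.] If $\Pi$ and $\Pi'$ offer the same choices, then $\Pi$ is coherent iff $\Pi'$ is.
\item[(L5) Abbreviation.] If $\Delta$ is a set of abbreviations for $P$ and $P\cap\At(\Pi)=\emptyset$, then $\Pi+\Delta$ is coherent iff $\Pi$ is.
\end{description}

\begin{definition}
A semantics for simple programs is \emph{principled} if it satisfies (L1)--(L5).
\end{definition}

\begin{example}
For distinct atoms $t$ and $z$, let
\[T_{t,z}=\{t,\ \ t\mid z\}\qquad\text{and}\qquad T^+_{t,z}=T_{t,z}+\{\bot\leftarrow\neg z\}.\]
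So $T^+_{t,z}$ is program (\ref{test}). Up to equivalence, $T_{t,z}$ offers the choices $F_{\{t\}}$ and $F_{\{t,z\}}$. A second copy of $t\mid z$ leaves these choices unchanged, whereas deleting the disjunction removes one. Thus (L4) does not declare the disjunction redundant. Nor does it say that an offered choice has to yield an answer set.
\end{example}

The postulates take no side in the dispute.

\begin{proposition}\label{prop:sound}
On finite simple programs, $\GL$, $\Rat$, $\min\PM$ and $\min\Mod$ are principled. On countable simple programs, $\GL$ and $\min\Mod$ are principled.
\end{proposition}

\subsection{Candidates}

Shen and Eiter first generate candidate answer sets and then minimize. Every principled semantics has this form, and its candidates can be recovered from its behavior under constraints.

\begin{definition}[Candidates]
An interpretation $I$ is a \emph{candidate} of $\Pi$ under $S$ if $I\in S(\Pi+C)$ for some program $C$ of constraints. We write $K_S(\Pi)$ for the set of candidates.
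\end{definition}

\begin{lemma}\label{lem:cand}
Let $S$ be a semantics for finite, or for countable, simple programs that satisfies (L2)--(L5), and let $K=K_S$.
\begin{enumerate}
\item[(a)] Every answer set is a candidate, and every candidate contains an answer set. If $S$ also satisfies (L1), then $S=\min K$.
\item[(b)] If $I\in K(\Pi)$ and $I\models R$, then $I\in K(\Pi+R)$.
\item[(c)] If $I\in K(\Pi)$, $I\models\Pi'$ and $\Prof(\Pi,I)=\Prof(\Pi',I)$, then $I\in K(\Pi')$.
\item[(d)] Let $\Delta$ be a set of abbreviations for $P$, where $P\cap(\At(\Pi)\cup I)=\emptyset$ and $B_p\subseteq I$ for all $p\in P$. Then $I\in K(\Pi)$ iff $I\cup P\in K(\Pi+\Delta)$.
\item[(e)] $\GL\subseteq K$.
\end{enumerate}
\end{lemma}

\section{Classifying Semantics for Finite Simple Disjunctive Programs}\label{sec:finite}

\subsection{Two gaps}

The key fact is that a single decision of a semantics, on any program, propagates to all programs.

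\begin{lemma}\label{lem:prop}
Let $S$ and $K$ be as in Lemma~\ref{lem:cand}.
\begin{enumerate}
\item[(a)] If $K\neq\GL$, then every finite well-supported model of every program is a candidate.
\item[(b)] If $K\not\subseteq\PM$, then every finite model of every program is a candidate.
\end{enumerate}
\end{lemma}

The proof of (a) has two steps. A candidate that is not a GL answer set has a proper closed subset. By adding rules and removing abbreviations, we contract it to the candidate $\{t,z\}$ of $T_{t,z}$. Then we let $z$ abbreviate an arbitrary well-supported model $I$ of a program $\Pi$. Since $\Pi$ already offers a choice that derives $I$, the rule $t\mid z$ offers nothing new and can be removed.

\begin{theorem}[Gap theorem]\label{th:gaps}
Let $S$ be a semantics for finite simple programs that satisfies (L2)--(L5). Then exactly one of the following holds:
\[K_S=\GL,\qquad\qquad \WS\subseteq K_S\subseteq\PM,\qquad\qquad K_S=\Mod.\]
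\end{theorem}

\subsection{The two well-supported semantics}

We can now answer Q1 for well-supported semantics.

\begin{theorem}[Dichotomy]\label{th:two}
A semantics for finite simple programs is principled and well-supported iff it is the GL-semantics or the rational answer set semantics.
\end{theorem}

Coherence is $\Sigma^p_2$-complete under $\GL$ \cite{EG95} and NP-complete under $\Rat$ \cite{SE25}. So unless $\mathrm{NP}=\mathrm{coNP}$, the rational semantics is also the only well-supported principled semantics for these programs whose coherence problem is in NP.

The gap theorem gives further characterizations. Part (b) below replaces well-supportedness by a condition that does not refer to derivations.

\begin{corollary}\label{cor}
The following hold for semantics of finite simple programs.
\begin{enumerate}
\item[(a)] Every principled semantics other than $\min\Mod$ assigns to each normal program exactly its stable models.
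\item[(b)] The principled semantics under which every answer set of a program is an answer set of one of its projections are exactly $\GL$, $\Rat$ and $\min\Mod$.
\item[(c)] The principled semantics under which repeating a rule never changes the answer sets are exactly $\GL$, $\min\PM$ and $\min\Mod$.
\item[(d)] The well-supported semantics satisfying CM and (L3)--(L5) are exactly $\GL$ and $\WS$.
\end{enumerate}
\end{corollary}

\subsection{Minimal models, constraint monotonicity and foundedness}

The next result answers Q2.

\begin{theorem}\label{th:props}
Let $S$ be a principled semantics for finite simple programs, and let $t\neq z$ be any atoms. The following are equivalent: (i) $S=\GL$; (ii) $S$ satisfies CM; (iii) $S$ satisfies FN; (iv) $T^+_{t,z}$ is incoherent. Moreover, $S$ satisfies MM iff $S=\GL$ or $S=\min\Mod$. Hence, if $S$ is well-supported, MM is equivalent to (i)--(iv).
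\end{theorem}

Given the postulates and well-supportedness, the counterexamples to MM, CM and FN in \cite[Section~3]{SE25} therefore stand or fall together. Accepting any one of them commits one to the rational semantics on all finite simple programs. Rejecting any one of them commits one to the GL-semantics.

\subsection{The role of each assumption}

\begin{theorem}\label{th:indep}
Consider semantics for finite simple programs.
\begin{enumerate}
\item[(a)] For each of the six conditions (L1)--(L5) and well-supportedness, some semantics violates it and satisfies the other five.
\item[(b)] There are continuum many principled semantics.
\end{enumerate}
\end{theorem}

The witness for (L4) is the determining inference semantics of \cite{SE19}, the predecessor of the rational semantics. The semantics in (b) come from graph homomorphisms. They let several projections cooperate in deriving a model, which is what well-supportedness forbids.

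\section{Extension to Programs with Propositional Formulas}\label{sec:formulas}

We now consider the finite \emph{epistemic-free programs} of \cite{SE25}. Their rules are $H_1\mid\cdots\mid H_m\leftarrow B$, where $B$ and the $H_i$ are arbitrary propositional formulas. Normal programs, constraints and projections are defined as before.

Let $I$ be a model of a normal program $N$, and let $\neg I^-=\{\neg a: a\notin I\}$. Put $D_0=\emptyset$ and
\[D_{i+1}=\{H : (H\leftarrow B)\in N\text{ and }D_i\cup\neg I^-\models B\}.\]
Then $I$ is a \emph{well-justified answer set} of $N$ \cite{WJ14}, written $I\in\AS(N)$, if $\bigcup_iD_i\cup\neg I^-$ entails every atom of $I$. For simple normal programs these are the stable models. Define
\begin{align*}
\WS(\Pi)&=\{I\in\Mod(\Pi): I\in\AS(N)\text{ for some $I$-projection $N$ of }\Pi\},\\
\SK(\Pi)&=\{I\in\Mod(\Pi): I\in\AS(N)\text{ for every $I$-projection $N$ of }\Pi\}.
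\end{align*}
By \cite[Section~5]{SE25}, $\WS(\Pi)$ is the set of well-supported models, and again $\Rat=\min\WS$. We call $\min\SK$ the \emph{skeptical semantics}. By Lemma~\ref{lem:profile}, it agrees with the GL-semantics on simple programs.

Formulas inside rules are read classically here, so we state the invariance postulates in terms of $\AS$. Normal programs $N,N'$ are \emph{strongly equivalent} if $\AS(N+R)=\AS(N'+R)$ for all normal $R$. A normal program $\Delta$ is \emph{conservative over} a finite set $V$ of atoms if, for every normal $N$ with $\At(N)\subseteq V$, the map $M\mapsto M\cap V$ is a bijection from $\AS(N+\Delta)$ onto $\AS(N)$.
\begin{description}
\item[(L4$^*$)] If every satisfiable projection of either of $\Pi,\Pi'$ is strongly equivalent to a projection of the other, then $\Pi$ is coherent iff $\Pi'$ is.
\item[(L5$^*$)] If $\Delta$ is conservative over $V\supseteq\At(\Pi)$, then $\Pi+\Delta$ is coherent iff $\Pi$ is.
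\end{description}

\begin{theorem}\label{th:formulas}
A semantics for finite epistemic-free programs is well-supported and satisfies (L1)--(L3), (L4$^*$) and (L5$^*$) iff it is the skeptical semantics or the rational answer set semantics. Both violate MM, and both violate CM.
\end{theorem}

In this language, then, each of MM and CM is inconsistent with the assumptions of the theorem. The rational semantics is the unique semantics meeting those assumptions under which program (\ref{test}) is coherent.

\section{Classifying Semantics for Countable Simple Disjunctive Programs}\label{sec:countable}

A program with function symbols has, in general, a countably infinite grounding. The definition of rational answer sets still makes sense there, but minimization can fail.

\begin{example}\label{ex:inf}
Consider the program with the following rules, for all $n\geq0$:
\[t,\qquad t\mid a_n,\qquad a_{n+1}\leftarrow a_n,\qquad b\leftarrow a_n,\qquad\bot\leftarrow\neg b.\]
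It is the grounding of five rules over a constant and a unary function symbol. Its well-supported models are the sets $\{t,b\}\cup\{a_k:k\geq n\}$. None of them is minimal, so there is no rational answer set. Adding the constraint $\bot\leftarrow\neg a_0$ creates one. Thus $\Rat$ violates (L2) on countable programs.
\end{example}

This cannot be repaired, within the postulates, by extending the rational semantics to infinite programs in some other way. Indeed, the whole middle case of Theorem~\ref{th:gaps} disappears.

\begin{theorem}\label{th:countable}
A semantics for countable simple programs is principled iff it is the GL-semantics or the minimal model semantics. Hence the GL-semantics is the only principled semantics for these programs under which $\{a\leftarrow\neg a\}$ is incoherent, and the only well-supported one.
\end{theorem}

\section{Related Work}\label{sec:related}

\subsection{Characterizations by abstract properties}

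The study of logic program semantics through abstract properties was developed by Dix \cite{Dix95} and, for disjunctive programs, by Dix and M\"uller \cite{DM94}. The closest earlier characterization is due to Brass and Dix \cite{BD97}. They characterize the disjunctive stable semantics through partial evaluation and the elimination of tautologies and contradictions. Their conditions exclude the rational semantics from the outset. For example, eliminating the tautology from $\{t,\ t\mid z\leftarrow t,\ \bot\leftarrow\neg z\}$ destroys its rational answer set. On finite programs our postulates hold for both semantics. We know of no earlier axiomatic characterization of the rational semantics, and of no earlier theorem excluding intermediate semantics.

Postulate (L2) resembles the smoothness condition of preferential reasoning, and (L3) is a weak relative of cautious monotonicity \cite{KLM90}.

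\subsection{Disjunction as choice}

Shen and Eiter \cite{SE19} introduced head selection functions and observed that the GL-semantics quantifies universally over selections, while their own semantics quantifies existentially. Lemma~\ref{lem:profile} restates this observation and includes the possible models of Sakama and Inoue \cite{SI94}. Independent selections, general well-supportedness and the rational semantics are from \cite{SE25}.

Postulate (L4) is inspired by the distributive laws for the \emph{forks} of Aguado et al.\ \cite{Ag19}. A recent comparison \cite{Ag25} shows that forks, justified models \cite{CM24} and candidate answer sets with independent selections all coincide; in our notation they are $\WS$. That work relates given definitions, whereas Corollary~\ref{cor}(d) ranges over all semantics and identifies $\WS$ as the only alternative to $\GL$ under its assumptions.

\subsection{Strong equivalence}

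Closed sets are the first components of here-and-there models, or SE-models \cite{LPV01,Turner03}. The context used in Step~1 of the proof of Lemma~\ref{lem:prop}, which asserts a subset and ties the remaining atoms together, is borrowed from the proof of the strong equivalence theorem of Lifschitz, Pearce and Valverde \cite{LPV01}.

\section{Conclusion}\label{sec:concl}

Relative to five postulates and well-supportedness, the debate about finite simple disjunctive programs has exactly two possible outcomes, and program (\ref{test}) decides between them. This supports the proposal of Shen and Eiter: their semantics is the only alternative to the GL-semantics, and well-supportedness reduces a continuum of semantics to two. The same postulates, imposed on countable simple programs, leave the GL-semantics as the only well-supported option.

Two questions remain open. We have not described all principled semantics in the middle case of Theorem~\ref{th:gaps}. We also have not axiomatized world views. Under its assumptions, Theorem~\ref{th:formulas} leaves two base semantics for the generic construction of \cite{SE16}, but that construction itself still awaits a characterization by postulates.

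\appendix
\section{Proofs of Theorems and Lemmas}\label{app}

\proofof{Lemma~\ref{lem:profile}}
\begin{proof}
For $\GL$, it suffices to show that $J\subseteq I$ is a model of $\Pi^I$ iff $J$ is closed for some $I$-projection. Suppose $J\models\Pi^I$. In each rule whose body is true in $I$, select a head atom in $I$, taking it from $J$ whenever the positive body lies in $J$. Select arbitrarily in the other rules. Then $J$ is closed for the resulting $I$-projection. Conversely, let $J$ be closed for an $I$-projection. A rule of $\Pi^I$ whose body lies in $J$ comes from a rule whose body is true in $I$, so its selected head atom is in $J$.

The claim for $\WS$ is immediate. For $\PM$, the rules of all $I$-projections together form a split program satisfied by $I$. It contains every other such split program, and its closed sets form $\bigcap\Prof(\Pi,I)$. Adding rules can only remove closed sets, so the claim follows.
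\end{proof}

\proofof{Proposition~\ref{prop:sound}}
\begin{proof}
We give a criterion that will be reused. Let $K$ assign a set of models to each program, where $\emptyset\in K(\emptyset)$ and either $K\subseteq\PM$ or $K=\Mod$. Assume that every member of $K(\Pi)$ contains a minimal member; this is automatic in the finite case. Possible models and minimal models contain only atoms of the program, so $\min K$ is a semantics, and it satisfies (L1). Consider three conditions:
\begin{enumerate}
\item[(k1)] Whether a model $I$ belongs to $K(\Pi)$ depends only on $I$ and $\Prof(\Pi,I)$.
\item[(k2)] If $I\in K(\Pi)$ and $I\models R$, then $I\in K(\Pi+R)$.
\item[(k3)] For $\Pi,\Delta$ as in (L5), $K(\Pi+\Delta)\neq\emptyset$ iff $K(\Pi)\neq\emptyset$.
\end{enumerate}
Clearly (k2) gives (L3) and (k3) gives (L5). Condition (k1) gives (L2), as satisfied constraints do not affect profiles. It also gives (L4). Indeed, intuitionistically equivalent programs have the same here-and-there models, and $(J,I)$ is such a model of a simple normal $N$ iff $I\models N$ and $J\in\Cl(N,I)$ \cite{LPV01,Turner03}. So programs that offer the same choices have the same models and the same profiles.

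By Lemma~\ref{lem:profile} and (\ref{sum}), each of $\GL,\WS,\PM,\Mod$ satisfies (k1) and (k2).

For (k3), let $\Delta$ be a set of abbreviations for $P$ with $P\cap\At(\Pi)=\emptyset$. For $I$ disjoint from $P$, put
\[I^\Delta=I\cup\{p\in P:B_p\subseteq I\}.\]
Then $I^\Delta\models\Delta$, and $I^\Delta\models\Pi$ iff $I\models\Pi$. This settles $\Mod$. Next, let $M\models\Pi+\Delta$ and $I=M\setminus P$. The set $I^\Delta$ is contained in $M$, is a model of $\Pi+\Delta$, and is closed for every $M$-projection. So all possible models and all minimal models of $\Pi+\Delta$ have the form $I^\Delta$. For an $I$-projection $N$ of $\Pi$,
\begin{equation}\label{lift}
\Cl(N+\Delta,I^\Delta)=\lambda(\Cl(N,I)),\quad\text{where }
\lambda(\mathcal C)=\{H\subseteq I^\Delta:H\setminus P\in\mathcal C,\ H\models\Delta\}.
\end{equation}
The map $\lambda$ preserves intersections and sends $\{I\}$ to $\{I^\Delta\}$. It is injective, because for $J\subseteq I$ we have $J\in\mathcal C$ iff $J^\Delta\in\lambda(\mathcal C)$. Hence $K(\Pi+\Delta)=\{I^\Delta:I\in K(\Pi)\}$ for $K=\GL,\WS,\PM$.

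It remains to check the existence of minimal members in the countable case. GL answer sets are minimal models, so $\min\GL=\GL$. Since every rule is finite, the intersection of a nonempty chain of models is a model. By Zorn's lemma, every model contains a minimal one.
\end{proof}

\proofof{Lemma~\ref{lem:cand}}
\begin{proof}
(a) Taking $C=\emptyset$ shows $S\subseteq K$, and the second claim is (L2). So a minimal candidate is an answer set. If an answer set properly contained a candidate, it would properly contain an answer set, contrary to (L1).

For the remaining parts we use the following constraints, for $I\subseteq V$:
\[\Pin(I,V)=\{\bot\leftarrow\neg a:a\in I\}+\{\bot\leftarrow a:a\in V\setminus I\}.\]
If $\At(\Pi)\subseteq V$, the only interpretation that can be an answer set of $\Pi+\Pin(I,V)$ is $I$.

(b) Let $I\in S(\Pi+C)$ and $V=\At(\Pi+C+R)$. By (L3), $\Pi+C+R+\Pin(I,V)$ is coherent. Its answer set is $I$, so $I\in K(\Pi+R)$.

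We now have, for $V\supseteq\At(\Pi)\cup I$,
\begin{equation}\label{pin}
I\in K(\Pi)\quad\text{iff}\quad\Pi+\Pin(I,V)\text{ is coherent}.
\end{equation}
The direction from right to left holds by the definition of $K$. The other follows from (b) and (a).

(c) Let $V=\At(\Pi+\Pi')\cup I$ and $C=\Pin(I,V)$. By (\ref{pin}) and (L4), it suffices to show that $\Pi+C$ and $\Pi'+C$ offer the same choices. Their satisfiable projections are the programs $N+C$, where $N$ is an $I$-projection of $\Pi$ or $\Pi'$, respectively.

Intuitionistically, $C$ asserts $\neg\neg a$ for $a\in I$ and $\neg a$ for $a\in V\setminus I$. It therefore refutes every body that is false in $I$, and it proves the negative literals of every body that is true in $I$. So $N+C$ is equivalent to $N_I+C$.

Now suppose $\Cl(N,I)=\Cl(N',I)$, and let $a\leftarrow\bigwedge B$ be a rule of $N'_I$. The closure of $B$ under forward chaining with $N_I$ is closed for $N$, hence for $N'$, and so it contains $a$. Thus the rule is intuitionistically derivable from $N_I$. By symmetry $N_I$ and $N'_I$ are equivalent, and so are $N+C$ and $N'+C$. Equality of the profiles now gives the claim.

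(d) Let $V=\At(\Pi)\cup I$ and $\Pi_1=\Pi+\Pin(I,V)$. By (\ref{pin}) and (L5), $I\in K(\Pi)$ iff $\Pi_1+\Delta$ is coherent. If this program is coherent, its answer set must be $I\cup P$, so $I\cup P\in K(\Pi+\Delta)$. Conversely, if $I\cup P\in K(\Pi+\Delta)$, then $\Pi_1+\Delta$ is coherent by (b) and (a).

(e) Take a coherent program $\Pi_0$ and an answer set $I_0$ of it. By (b), $I_0\in K(\Pi_0+F_{I_0})$. This program and $F_{I_0}$ both have the profile $\{\{I_0\}\}$ at $I_0$, so $I_0\in K(F_{I_0})$ by (c). Facts are abbreviations with empty bodies. Hence (d) gives $\emptyset\in K(\emptyset)$, and then $I\in K(F_I)$ for every $I$. If $I\in\GL(\Pi)$, then $\Prof(\Pi,I)=\{\{I\}\}=\Prof(F_I,I)$, so $I\in K(\Pi)$ by (c).
\end{proof}

\proofof{Lemma~\ref{lem:prop}}
\begin{proof}
(a) \emph{Step 1: we have $\{t,z\}\in K(T_{t,z})$ for some $t\neq z$.}
By Lemma~\ref{lem:cand}(e), there are $\Pi$ and $I\in K(\Pi)\setminus\GL(\Pi)$. So some $J\subsetneq I$ is closed for some $I$-projection $N_0$ of $\Pi$. Choose $z\in I\setminus J$ and let
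\begin{equation}\label{context}
R=F_J+\{x\leftarrow z,\ \ z\leftarrow x\ :\ x\in I\setminus J,\ x\neq z\}.
\end{equation}
Then $\Cl(R,I)=\{J,I\}$, and $R$ is a set of abbreviations for $I\setminus\{z\}$ in which each $B_x$ is $\emptyset$ or $\{z\}$.

Take a fresh atom $t$, and put $I'=I\cup\{t\}$ and $J'=J\cup\{t\}$. Lemma~\ref{lem:cand}(d) gives $I'\in K(\Pi+\{t\})$, and Lemma~\ref{lem:cand}(b) gives $I'\in K(\Pi+R+T_{t,z})$. The profile of $R+T_{t,z}$ at $I'$ is
\[\bigl\{\{J',I'\},\ \{I'\}\bigr\},\]
according as $t$ or $z$ is selected. By (\ref{sum}), the profile of $\Pi+R+T_{t,z}$ has no other members. It has both of them: the first by selecting $t$ together with $N_0$, and the second by selecting $z$. So $I'\in K(R+T_{t,z})$ by Lemma~\ref{lem:cand}(c). Removing $R$ by Lemma~\ref{lem:cand}(d) gives $\{t,z\}\in K(T_{t,z})$.

\smallskip
\emph{Step 2: if $\{t,z\}\in K(T_{t,z})$ for some $t\neq z$, then $I\in K(\Pi)$ for every program $\Pi$ and every finite $I\in\WS(\Pi)$.}
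First assume $t,z\notin\At(\Pi)\cup I$. Put $I'=I\cup\{t,z\}$ and
\begin{equation}\label{name}
\Delta_0=\{a\leftarrow z:a\in I\},\qquad\Delta=\Delta_0+\{z\leftarrow\textstyle\bigwedge I\}.
\end{equation}
The program $\Delta_0$ is a set of abbreviations for $I$, so $I'\in K(T_{t,z}+\Delta_0)$ by Lemma~\ref{lem:cand}(d). By Lemma~\ref{lem:cand}(b), $I'\in K(\Pi+\Delta+T_{t,z})$.

We compare this program with $\Pi+\Delta+\{t\}$. The $I'$-projections that select $t$ from $t\mid z$ contribute exactly the profile of $\Pi+\Delta+\{t\}$. Those that select $z$ contribute only $\{I'\}$. But $\{I'\}$ already belongs to the profile of $\Pi+\Delta+\{t\}$. To see this, take a projection $N$ of $\Pi$ with stable model $I$. Every closed set of $N+\Delta+\{t\}$ contains $I$ and $t$, and therefore $z$.

So the profiles agree, and $I'\in K(\Pi+\Delta+\{t\})$ by Lemma~\ref{lem:cand}(c). Now $\Delta+\{t\}$ is a set of abbreviations for $\{t,z\}$, with $A_z=B_z=I$ and $B_t=\emptyset$. Hence $I\in K(\Pi)$ by Lemma~\ref{lem:cand}(d).

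For general $\Pi$, choose distinct $t',z'$ outside $\At(\Pi)\cup I\cup\{t,z\}$. The case just proved gives $\{t',z'\}\in K(T_{t',z'})$. Apply it once more with $t',z'$ in place of $t,z$.

\smallskip
(b) Let $I\in K(\Pi)\setminus\PM(\Pi)$. By Lemma~\ref{lem:profile}, some $J\subsetneq I$ is closed for every $I$-projection. With $z$ and $R$ as in (\ref{context}), both $\Pi+R$ and $R$ have the profile $\{\{J,I\}\}$ at $I$. Lemma~\ref{lem:cand}(b),(c) gives $I\in K(R)$, and Lemma~\ref{lem:cand}(d) gives $\{z\}\in K(\emptyset)$.

Now let $I$ be any finite set with $z\notin I$, and take $\Delta_0,\Delta$ as in (\ref{name}). Parts (d), (b) and (d) of Lemma~\ref{lem:cand} give, in turn,
\[I\cup\{z\}\in K(\Delta_0),\qquad I\cup\{z\}\in K(\Delta),\qquad I\in K(\emptyset).\]
In particular $\{z'\}\in K(\emptyset)$ for every atom $z'$, so the restriction $z\notin I$ can be dropped. By Lemma~\ref{lem:cand}(b), every finite $I$ is a candidate of every program that it satisfies.
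\end{proof}

\proofof{Theorem~\ref{th:gaps}}
\begin{proof}
If $K_S\not\subseteq\PM$, then $K_S=\Mod$ by Lemma~\ref{lem:prop}(b). Otherwise Lemma~\ref{lem:prop}(a) gives $K_S=\GL$ or $\WS\subseteq K_S\subseteq\PM$. The cases exclude each other, because $\{t,z\}\in\WS(T_{t,z})\setminus\GL(T_{t,z})$ and $\{z\}\in\Mod(\emptyset)\setminus\PM(\emptyset)$.
\end{proof}

\proofof{Theorem~\ref{th:two}}
\begin{proof}
Both semantics are well-supported, and they are principled by Proposition~\ref{prop:sound}. Conversely, let $S$ be principled and well-supported. Since $\WS(\Pi+C)\subseteq\WS(\Pi)$ for constraints $C$, we have $K_S\subseteq\WS$. By Theorem~\ref{th:gaps}, $K_S$ is $\GL$ or $\WS$. By Lemma~\ref{lem:cand}(a), $S=\min K_S$ is $\GL$ or $\Rat$.
\end{proof}

\proofof{Corollary~\ref{cor}}
\begin{proof}
(a) If $S\neq\min\Mod$, then $\GL\subseteq K_S\subseteq\PM$. On a normal program both bounds are the set of stable models, which is an antichain.

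(b) The three semantics have the property. For $\min\Mod$, note that a minimal model $I$ of $\Pi$ is a minimal model of every $I$-projection. Conversely, if $S\neq\min\Mod$ has the property, then $S$ is well-supported by (a), and Theorem~\ref{th:two} applies.

(c) The three semantics ignore repetitions by their definitions. If $S$ ignores repetitions, so does $K_S$. Suppose $\WS\subseteq K_S\subseteq\PM$ and $I\in\PM(\Pi)$. Obtain $\Pi'$ by taking as many copies of each rule as it has alternatives. Every split program of $\Pi$ is, up to repetitions, a projection of $\Pi'$. So $I\in\WS(\Pi')\subseteq K_S(\Pi')=K_S(\Pi)$. Thus $K_S=\PM$ in the middle case of Theorem~\ref{th:gaps}.

(d) By iteration, CM implies (L2) and $S=K_S$. Theorem~\ref{th:gaps} then leaves only $\GL$ and $\WS$. Both satisfy (k1)--(k3), and hence CM and (L3)--(L5).
\end{proof}

\proofof{Theorem~\ref{th:props}}
\begin{proof}
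The GL-semantics satisfies CM, FN and MM \cite{GL91,LRS97}, and $\GL(T^+_{t,z})=\emptyset$. Suppose $S\neq\GL$. Then $\WS\subseteq K_S$, so $S(T^+_{t,z})=\{\{t,z\}\}$ and $S(T_{t,z})=\{\{t\}\}$. Thus (ii) and (iv) fail. So does (iii), since $\{z\}$ is an unfounded subset of $\{t,z\}$.

Clearly $\min\Mod$ satisfies MM, and it is not well-supported. In the middle case of Theorem~\ref{th:gaps}, consider the program of \cite[Example~2]{SE25}:
\begin{equation}\label{nonmin}
a\mid b,\qquad b\leftarrow a,\qquad c\leftarrow a,\qquad\bot\leftarrow\neg c.
\end{equation}
Its only possible model is $\{a,b,c\}$, which is well-supported. So this is its answer set under $S$, although $\{b,c\}$ is a smaller model.
\end{proof}

\proofof{Theorem~\ref{th:indep}}
\begin{proof}
(a) For well-supportedness, take $\min\Mod$. For each postulate we give a well-supported semantics that satisfies the other four and differs from $\Rat$. Each makes $T^+_{t,z}$ coherent, so it also differs from $\GL$. By Theorem~\ref{th:two}, it violates the remaining postulate. We use the notation of the proof of Proposition~\ref{prop:sound}.

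\emph{(L1).} Take $\WS$ itself. It satisfies (k1)--(k3) and differs from $\Rat$ on $T_{t,z}$.

\emph{(L2).} Take $\WS\cap\min\Mod$. Postulate (L1) is clear. A well-supported minimal model remains so when rules that it satisfies are added, which gives (L3). The semantics depends only on models and profiles, which gives (L4). The map $I\mapsto I^\Delta$ is an order embedding, and every model of $\Pi+\Delta$ contains a model in its range. It therefore matches the minimal models of $\Pi$ with those of $\Pi+\Delta$. It also matches the well-supported models, so (L5) holds. Program (\ref{nonmin}) is incoherent.

\emph{(L3).} Take $\min K$, where $K$ keeps the well-supported models at which the profile has at most two members. Condition (k1) is clear, and (k3) follows from (\ref{lift}) because $\lambda$ is injective. The program $T^+_{t,z}+\{t\mid y,\ \bot\leftarrow\neg y\}$ is incoherent, since its profile at $\{t,y,z\}$ has four members.

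\emph{(L4).} Call a projection \emph{uniform} if it selects the same atom from heads with the same set of atoms. Take $\min K$, where $K(\Pi)$ contains the stable models of the uniform projections. This is the determining inference semantics \cite{SE19}. Normal rules do not affect uniformity, so (L2) holds, and (\ref{lift}) gives (k3). For (k2), let $I$ be a stable model of a uniform projection of $\Pi$, and let $I\models R$. Keep every selection that lies in $I$. For each other set of head atoms in $\Pi+R$, select an atom of $I$ if there is one. In $\Pi$ this changes only rules whose bodies are false in $I$. So we obtain a uniform projection of $\Pi+R$ with stable model $I$. The program $\{a\mid b,\ a\mid b,\ \bot\leftarrow\neg a,\ \bot\leftarrow\neg b\}$ is incoherent.

\emph{(L5).} Take $\min K$ with $K(\Pi)=\GL(\Pi)\cup\{I\in\WS(\Pi):|I|\leq2\}$. It satisfies (k1) and (k2). For a fresh atom $s$, the program $T^+_{t,z}+\{s\}$ is incoherent.

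In the last four cases, the incoherent program has a rational answer set.

\smallskip
(b) Erd\H{o}s \cite{Erdos59} proved that finite simple graphs can have arbitrarily large girth and chromatic number simultaneously. Choose graphs $G_1,G_2,\ldots$ with strictly increasing chromatic numbers, all at least $3$, such that the girth of $G_j$ exceeds the number of vertices of each earlier graph. Let $i<j$. There is no homomorphism $G_j\to G_i$, by the chromatic numbers. There is none $G_i\to G_j$, because its image would be a forest and $G_i$ would be $2$-colorable.

For a nonempty set $X$ of indices, define $K_X$ as follows. A model $I$ of $\Pi$ is in $K_X(\Pi)$ if, for some $i\in X$, one can assign a member $\mathcal C_v\in\Prof(\Pi,I)$ to each vertex $v$ of $G_i$ so that
\[\mathcal C_u\cap\mathcal C_v=\{I\}\quad\text{for every edge }uv.\]
By Lemma~\ref{lem:profile}, $\WS\subseteq K_X\subseteq\PM$. Condition (k1) is clear. For (k2), intersect every $\mathcal C_v$ with one fixed member of $\Prof(R,I)$. Condition (k3) follows from (\ref{lift}) and the properties of $\lambda$. So $\min K_X$ is principled.

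Regard the vertices $v_1,\ldots,v_n$ of $G_j$ as atoms, and let $\Pi_j$ consist of
\[v_1\mid\cdots\mid v_n,\qquad w\leftarrow u\wedge v,\qquad\bot\leftarrow\neg w,\]
for all vertices $w$ and all edges $uv$. Its only model over these atoms is $I=\{v_1,\ldots,v_n\}$. Consider the projections selecting $u$ and $v$. If $uv$ is an edge, their only common closed set is $I$. Otherwise, including when $u=v$, the set $\{u,v\}$ is closed for both, and it differs from $I$ since $n\geq3$. So $\Pi_j$ is coherent under $\min K_X$ iff some $G_i$ with $i\in X$ has a homomorphism to $G_j$, that is, iff $j\in X$. The semantics $\min K_X$ are therefore pairwise distinct.
\end{proof}

\proofof{Theorem~\ref{th:formulas}}
\begin{proof}
\lead{Closed families}
Let $I$ be a model of a normal program $N$. A \emph{family at $I$} is a set $\mathcal M$ with $I\in\mathcal M\subseteq2^I$. It is \emph{closed} under $N$ if, whenever the body of a rule is true in all its members, so is the head. Every family of models of $N$ is closed, including the \emph{trivial} family $\{I\}$. We need three facts.

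(F1) \emph{$I\in\AS(N)$ iff the trivial family is the only closed family at $I$.} Let $\mathcal M_i$ be the set of models of $D_i\cup\neg I^-$, all of which are subsets of $I$. By induction on $i$, every closed family is contained in $\mathcal M_i$. The decreasing sequence $(\mathcal M_i)$ stabilizes at a closed family, which is thus the largest one. By definition, $I\in\AS(N)$ iff that family is $\{I\}$.

(F2) \emph{If $\At(N)\subseteq V$, then $\mathcal M$ is closed under $N$ iff its trace $\{J\cap V:J\in\mathcal M\}$ is.} This is immediate.

(F3) \emph{Every atom $a$ of $I\in\AS(N)$ occurs in the head of a rule whose body is true in $I$.} Otherwise $\{I,I\setminus\{a\}\}$ would be closed.

In this proof, $\Cl(N,I)$ denotes the set of closed families at $I$, and profiles are defined from it as before. Equation (\ref{sum}) remains valid, and satisfied constraints do not affect profiles.

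\lead{The two semantics satisfy the postulates}
Let $K$ be $\SK$ or $\WS$. By (F3), $\min K$ is a semantics. It is well-supported and satisfies (L1). By (F1) and (\ref{sum}), membership in $K$ is preserved by removing constraints and by adding satisfied rules. This gives (L2) and (L3).

Strongly equivalent programs have the same answer sets. They also have the same models, since $I\models N$ iff $I\in\AS(N+F_I)$. This gives (L4$^*$).

For (L5$^*$), let $\Delta$ be conservative over $V$. For $I\subseteq V$, let $\widehat I$ be the unique answer set of $F_I+\Delta$, so $\widehat I\cap V=I$. Suppose $\At(N)\subseteq V$, $M\in\AS(N+\Delta)$ and $I=M\cap V$. A family at $M$ that is closed under $F_I+\Delta$ consists of models of $N$. It is therefore closed under $N+\Delta$, and so it is trivial. Hence $M=\widehat I$, and
\[\AS(N+\Delta)=\{\widehat I:I\in\AS(N)\}.\]
Also $\widehat I\models N+\Delta$ iff $I\models N$. It follows that $K(\Pi+\Delta)=\{\widehat I:I\in K(\Pi)\}$ whenever $\At(\Pi)\subseteq V$.

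\lead{Lemma~\ref{lem:cand} carries over}
Now let $S$ satisfy the assumptions of the theorem, and let $K=K_S$. Parts (a) and (b) and equation (\ref{pin}) used only (L1)--(L3), and their proofs are unchanged.

For (c), suppose $\Cl(N,I)=\Cl(N',I)$ and $V\supseteq\At(N+N')\cup I$. The models of both $N+\Pin(I,V)$ and $N'+\Pin(I,V)$ are the $M$ with $M\cap V=I$. By (F2), the two programs have the same closed families at each such $M$. By (F1) they are strongly equivalent, and (c) follows from (L4$^*$) and (\ref{pin}).

For (d), it suffices to show that a set $\Delta$ of abbreviations for $P$ is conservative over every finite $V$ that is disjoint from $P$ and contains all $B_p$. Let $\At(N)\subseteq V$. If $M\in\AS(N+\Delta)$ and $Y=M\cap V$, then $Y^\Delta\subseteq M$ is a model of $N+\Delta$. So $\{Y^\Delta,M\}$ is closed, and $M=Y^\Delta$. Now let $Y\subseteq V$ be any model of $N$. A nontrivial closed family $\mathcal N$ of $N$ at $Y$ yields the nontrivial closed family $\{J^\Delta:J\in\mathcal N\}$ of $N+\Delta$ at $Y^\Delta$. Conversely, let $Y\in\AS(N)$. By (F2), all members of a closed family of $N+\Delta$ at $Y^\Delta$ contain $Y$, and hence $Y^\Delta$. So $Y^\Delta\in\AS(N+\Delta)$ iff $Y\in\AS(N)$, as required.

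Part (e) now reads $\SK\subseteq K$, with the same proof, since $F_I$ has only the trivial closed family at $I$. Step~2 of the proof of Lemma~\ref{lem:prop} also carries over. Beyond (b)--(d), it needs only that two kinds of projections have no nontrivial closed family at $I'$: those selecting $z$, and $N+\Delta+\{t\}$ with $I\in\AS(N)$. The first is clear, and the second follows from (F1) and (F2).

Well-supportedness gives $K\subseteq\WS$. It thus remains to replace Step~1, that is, to show that $K\neq\SK$ implies $\{t,z\}\in K(T_{t,z})$ for some $t\neq z$.

\lead{Contracting a candidate to the test program}
Let $I\in K(\Pi)\setminus\SK(\Pi)$. Some $I$-projection $N_0$ has a nontrivial closed family $\mathcal M$ at $I$. For $J\subseteq I$ put $\chi_J=\bigwedge_{a\in J}a\wedge\bigwedge_{a\in I\setminus J}\neg a$. Take fresh atoms $t,z,u$, and let $\Gamma$ consist of
\begin{align*}
u&\leftarrow\neg z, & z&\leftarrow\neg u\wedge\neg\chi_J\quad(J\in\mathcal M\setminus\{I\}),\\
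\textstyle\bigvee_{J\in\mathcal M}\chi_J&\leftarrow\neg u, & a&\leftarrow z\quad(a\in I).
\end{align*}
This program is normal, since $\vee$ is a connective inside a formula. Let $I'=I\cup\{t,z\}$ and $\Pi'=\Pi+\{z\leftarrow\bigwedge I\}$. By parts (d) and (b) of Lemma~\ref{lem:cand}, $I'\in K(\Pi'+\Gamma+T_{t,z})$.

Consider a nontrivial family at $I'$ that is closed under $\Gamma+\{t\}$. No member contains $u$, so its trace on $I$ is contained in $\mathcal M$. Some member lacks $z$, as otherwise the rules $a\leftarrow z$ would make the family trivial. Hence, for each $J\in\mathcal M\setminus\{I\}$, some member satisfies $\chi_J$. So the trace on $I$ is exactly $\mathcal M$. Such a family is closed under $z\leftarrow\bigwedge I$, because the body fails in some member. By (F2), it is closed under an $I$-projection of $\Pi$ iff $\mathcal M$ is.

Therefore an $I'$-projection of $\Pi'+\Gamma+T_{t,z}$ has either the closed families of $\Gamma+\{t\}$ or only the trivial one. The first case occurs when $t$ is selected together with $N_0$, and the second when $z$ is selected. This is exactly the profile of $\Gamma+T_{t,z}$. By Lemma~\ref{lem:cand}(c), $I'\in K(\Gamma+T_{t,z})$. By Lemma~\ref{lem:cand}(b),(a), the program $T^+_{t,z}+\Gamma$ is coherent.

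We claim that $\Gamma$ is conservative over $V=\{t,z\}$. For $Y\subseteq V$, let $\widetilde Y=Y\cup I$ if $z\in Y$, and $\widetilde Y=Y\cup\{u\}$ otherwise. Each $\widetilde Y$ is a model of $\Gamma$. Let $N$ be normal with $\At(N)\subseteq V$.
\begin{itemize}
\item Let $M\in\AS(N+\Gamma)$ and $Y=M\cap V$. If $z\in Y$, then $I\subseteq M$, and $u\notin M$ by (F3). If $z\notin Y$, then $u\in M$, and $M\cap I=\emptyset$ by (F3). No other atoms occur in the program, so $M=\widetilde Y$.
\item Let $Y\in\AS(N)$. By (F2), every member of a closed family of $N+\Gamma$ at $\widetilde Y$ meets $V$ in $Y$. The rules $u\leftarrow\neg z$ and $a\leftarrow z$ then make every member equal to $\widetilde Y$. So $\widetilde Y\in\AS(N+\Gamma)$.
\item Let $Y\subseteq V$ be a model of $N$ with a nontrivial closed family $\mathcal N$. If all members of $\mathcal N$ agree on $z$, then $\{\widetilde X:X\in\mathcal N\}$ is a nontrivial closed family of $N+\Gamma$ at $\widetilde Y$. Otherwise $z\in Y$, and we take $\{X\cup J:X\in\mathcal N,\ J\in\mathcal M\}$. It is closed under $N$ by (F2). It is closed under $\Gamma$, because all its members satisfy $\bigvee_{J\in\mathcal M}\chi_J$ and the body of each other rule fails in some member. In both cases $\widetilde Y\notin\AS(N+\Gamma)$.
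\end{itemize}
This proves the claim. By (L5$^*$), $T^+_{t,z}$ is coherent, so $\{t,z\}\in K(T_{t,z})$. We conclude that $K$ is $\SK$ or $\WS$, and hence that $S$ is $\min\SK$ or $\Rat$.

\lead{Failure of CM and MM}
Under both semantics, $\{a\mid\neg a\}$ has only the answer set $\emptyset$, and adding $\bot\leftarrow\neg a$ yields the answer set $\{a\}$. So CM fails. Under both, $\{a\mid\neg a,\ b\leftarrow a,\ \bot\leftarrow\neg b\}$ has the answer set $\{a,b\}$, because its smaller model $\{b\}$ is not well-supported. So MM fails.
\end{proof}

\proofof{Theorem~\ref{th:countable}}
\begin{proof}
Both semantics are principled by Proposition~\ref{prop:sound}. Let $S\neq\GL$ be principled, and let $K=K_S$. Then $K\neq\GL$. By Lemma~\ref{lem:prop}(a), $\{t,z\}\in K(T_{t,z})$ for all distinct $t,z$. We show that $K=\Mod$.

Let $I$ be any countable set of atoms. Take distinct atoms $t,a_0,a_1,\ldots$ outside $I$, and let $\Omega$ consist of
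\[t,\qquad t\mid a_n,\qquad a_{n+1}\leftarrow a_n,\qquad b\leftarrow a_n,\qquad\bot\leftarrow\neg b\qquad(n\geq0,\ b\in I).\]
Its models contained in $\At(\Omega)$ are
\[M_\infty=I\cup\{t\}\qquad\text{and}\qquad M_n=M_\infty\cup\{a_k:k\geq n\}\quad(n\geq0).\]

Fix $n\geq0$. The program $\Delta_n=\{x\leftarrow a_n:x\in M_n\setminus\{t,a_n\}\}$ is a set of abbreviations. So $M_n\in K(T_{t,a_n}+\Delta_n)$ by Lemma~\ref{lem:cand}(d), and $M_n\in K(\Omega+\Delta_n)$ by Lemma~\ref{lem:cand}(b). Every closed set of an $M_n$-projection of $\Omega$ already satisfies $\Delta_n$, by the rules $a_{k+1}\leftarrow a_k$ and $b\leftarrow a_n$. Hence $\Omega+\Delta_n$ and $\Omega$ have the same profile at $M_n$, and $M_n\in K(\Omega)$.

By Lemma~\ref{lem:cand}(a), $\Omega$ has an answer set, and this answer set is a minimal candidate. Since $M_0\supsetneq M_1\supsetneq\cdots$ are all candidates, it must be $M_\infty$. The only $M_\infty$-projection selects $t$ from every disjunction, and its only rules with bodies true in $M_\infty$ are copies of the fact $t$. By Lemma~\ref{lem:cand}(c), $M_\infty\in K(F_{\{t\}})$, and by Lemma~\ref{lem:cand}(d), $I\in K(\emptyset)$.

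By Lemma~\ref{lem:cand}(b), $I$ is a candidate of every program that it satisfies. Since $I$ was arbitrary, $K=\Mod$ and $S=\min\Mod$. Finally, $\{a\leftarrow\neg a\}$ has the minimal model $\{a\}$ and no well-supported model. This proves the last sentence of the theorem.
\end{proof}

\end{document}
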